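\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{A Short Convergence Proof for Warm-Started Stochastic Gradient Descent in Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic bilevel problems can be solved by running warm-started stochastic gradient descent (SGD) on both the lower level problem and the linear system in the hypergradient. Huo, Liu and Su showed that this method, called SSGD, finds an $\epsilon$-stationary point with $\cO(\kappa^9\epsilon^{-2})$ oracle calls, where $\kappa$ is the condition number. We give a short, self-contained proof under the same assumptions and for the same parameters. The part of the root-mean-square error of SGD that lies above its noise floor obeys the noiseless recursion, and this remains true across warm starts and coupled loops. The triangle inequality then suffices to control the inner loops, and no Lyapunov function is needed. One explicit bound gives both convergence theorems of Huo, Liu and Su. It also lowers their single loop complexity from $\cO(\kappa^{13}\epsilon^{-2})$ to $\cO(\kappa^{9}\epsilon^{-2})$.
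\end{abstract}

\begin{IEEEkeywords}
Bilevel optimization, stochastic gradient descent, warm start, noise floor, computational complexity.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{H}{yperparameter} selection and meta learning lead to bilevel problems, in which an upper level (UL) objective is evaluated at the solution of a lower level (LL) problem. We consider the stochastic form
\begin{equation}\label{eq:problem}
\min_{x\in\R^p}\Phi(x):=f(x,y^*(x)),\quad
y^*(x):=\operatorname*{arg\,min}_{y\in\R^q}g(x,y),
\end{equation}
where $f=\E_\xi F(\cdot\,;\xi)$, $g=\E_\zeta G(\cdot\,;\zeta)$, and $g$ is strongly convex in $y$. The hypergradient $\nabla\Phi(x)$ depends on $y^*(x)$ and on the solution $v^*(x)$ of a linear system. Algorithms differ in how much work they spend on these two vectors per UL step.

Double loop algorithms take many inner steps. BSA \cite{GW} and stocBiO \cite{JYL} approximate $v^*$ by a truncated Neumann series. Arbel and Mairal \cite{AM} use warm-started SGD instead, and obtain the complexity $\cO(\kappa^9\epsilon^{-2})$ for their algorithm AmIGO. Their proof combines an outer recursion, bias and variance estimates, and a matrix recursion for the inner errors into a weighted energy. It needs fewer assumptions on individual samples than we make, and it also treats strongly convex $\Phi$. Huo, Liu and Su \cite{HLS} prove the same complexity for the closely related algorithm SSGD. Their proof has eight supporting lemmas, two Lyapunov weights and two parameters from Young's inequality. These four parameters are tuned to meet three sign conditions, separately for each of their two theorems.

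Single loop algorithms take one inner step. Examples are FSLA \cite{LGH} and SOBA \cite{DAVM}. For single loop SSGD, \cite{HLS} gives the complexity $\cO(\kappa^{13}\epsilon^{-2})$. With batches of size one, Zhou et al.\ \cite{ZLDY} give $\cO(\kappa^{14}\epsilon^{-2})$, using recursions for mean-square errors, root-mean-square errors and conditional biases. With exact derivatives, the rate $\cO(\kappa^6/K)$ of \cite{JLLY} after $K$ steps was improved to $\cO(\kappa^5/K)$ in \cite{ZS}.

Several ideas in our proof come from earlier work. Linear recursions for unsquared inner errors appear in \cite{LGH}, in the tracking inequalities of Dizon and Valkonen \cite{DV}, and in \cite{ZS}. The deterministic analyses \cite{DV,ZS} are the closest to ours in method. Bounding the gain from UL steps to inner errors is the small-gain viewpoint, applied to bilevel problems in \cite{LPCW}. Our treatment of the noise adapts a device from the analysis of Langevin algorithms by Dalalyan and Karagulyan \cite{DK}, who solve recursions with the noise kept under a square root. No result of these papers is assumed below.

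Our contributions are the following.
\begin{enumerate}
\item We show that, once constant noise floors are subtracted, the two inner errors of SSGD are dominated by a linear recursion that contains no noise term. One proposition handles both loops.
\item We take the norm of this recursion over time and obtain an explicit bound for all loop lengths (Theorem~\ref{thm}). The proof has no auxiliary parameter to tune. It gives the main result of \cite{HLS}, which is Theorem~2 there, and also Theorem~1 there.
\item The same bound shows that the complexity $\cO(\kappa^9\epsilon^{-2})$ does not require long inner loops; see Table~\ref{tab}.
\end{enumerate}

Section~\ref{sec:analysis} gives the setting and two propositions. Section~\ref{sec:alg} recalls SSGD, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\textbf{Notations.} We write $z=(x,y)$, and $\|\cdot\|$ is the Euclidean or spectral norm. The matrix $\nabla_x\nabla_y g$ has size $p\times q$. A batch in place of a sample denotes the average over that batch. For a random vector $u$ and a nonnegative sequence $a=(a_k)$, put
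\[
|u|:=\big(\E\|u\|^2\big)^{1/2},\qquad
\|a\|_m:=\Big(\sum_{k=0}^{K-1}a_k^m\Big)^{1/m},
\]
where $m\in\{1,2\}$. Both satisfy the triangle inequality.

\begin{table}[!t]
\caption{Complexity bounds for warm-started SGD on problem (\ref{eq:problem}). The inner loops have lengths $T$ and $J$; batch sizes are shown in terms of $\epsilon$ only}
\label{tab}
\centering
\begin{tabular}{lccc}
\hline
Analysis & loop lengths & batch & complexity\\
\hline
\cite{AM} & $\widetilde{\cO}(\kappa)$ & $\cO(\epsilon^{-1})$ & $\cO(\kappa^9\epsilon^{-2})$\\
\cite[Thm.~1]{HLS} & $1$ & $\cO(\epsilon^{-1})$ & $\cO(\kappa^{13}\epsilon^{-2})$\\
\cite[Thm.~2]{HLS} & $\Theta(\kappa)$ & $\cO(\epsilon^{-1})$ & $\cO(\kappa^9\epsilon^{-2})$\\
\cite{ZLDY} & $1$ & $1$ & $\cO(\kappa^{14}\epsilon^{-2})$\\
Corollary~\ref{cor:new} & $1\le T=J\le4\kappa$ & $\cO(\epsilon^{-1})$ & $\cO(\kappa^9\epsilon^{-2})$\\
\hline
\end{tabular}
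\end{table}

\section{Analysis}\label{sec:analysis}

\subsection{Preliminaries}
We work under the assumptions of \cite{HLS}. As in the proofs there, $\Phi$ is bounded below. It need not be convex.

\begin{assumption}\label{as:1}
For every $x$ and $\zeta$, both $g(x,\cdot)$ and $G(x,\cdot\,;\zeta)$ are $\mu$-strongly convex.
\end{assumption}

\begin{assumption}\label{as:2}
The function $g$ is twice differentiable. As functions of $z$, the maps $f$, $\nabla f$, $\nabla g$, $\nabla_x\nabla_y g$ and $\nabla_y^2g$ are Lipschitz with constants $M$, $L$, $L$, $\tau$ and $\rho$, respectively. Every $F(\cdot\,;\xi)$ and $G(\cdot\,;\zeta)$ has the corresponding properties.
\end{assumption}

\begin{assumption}\label{as:3}
At every $z$, the samples $\nabla F$, $\nabla G$, $\nabla_x\nabla_yG$ and $\nabla_y^2G$ are unbiased for the corresponding derivatives of $f$ and $g$. Their mean squared errors are at most $\sigma_f^2$, $\sigma_g^2$, $\sigma_{g,1}^2$ and $\sigma_{g,2}^2$, respectively.
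\end{assumption}

Set $\kappa=L/\mu$ and
\[
C_0=L+\frac{\tau M}{\mu},\quad
C_1=\frac L\mu+\frac{\rho M}{\mu^2},\quad
C=C_0+LC_1 .
\]
The constant $C_0$ is called $\bar C_1$ in \cite{HLS}. Define
\begin{align*}
h(z,v)&=\nabla_xf(z)-\nabla_x\nabla_yg(z)\,v,\\
r(z,v)&=\nabla_y^2g(z)\,v-\nabla_yf(z).
\end{align*}
Let $z^*(x)=(x,y^*(x))$, and let $v^*(x)$ be the zero of $r(z^*(x),\cdot)$. Regularity estimates of the following kind are standard \cite{GW}.

\begin{proposition}\label{pro:1}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\Phi$ is differentiable and $\|\nabla\Phi\|\le2\kappa M$. For all $x\in\R^p$, $z\in\R^{p+q}$ and $v\in\R^q$,
\begin{align}
\|r(z,v^*(x))\|&\le\mu C_1\|z-z^*(x)\|,\label{eq:r}\\
\|h(z,v)-\nabla\Phi(x)\|&\le C_0\|z-z^*(x)\|+L\|v-v^*(x)\|.\label{eq:h}
\end{align}
The maps $z^*$, $v^*$ and $\nabla\Phi$ are Lipschitz with constants $\kappa$, $\kappa C_1$ and $\kappa C$, respectively.
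\end{proposition}

\begin{definition}
A random point $\bar x$ is $\epsilon$-stationary if $\E\|\nabla\Phi(\bar x)\|^2\le\epsilon$. The computational complexity is the number of sample gradients, Jacobian-vector products and Hessian-vector products used to find such a point.
\end{definition}

In statements of order, $\epsilon\le1$, and we hold fixed $L$, $M$, $\tau$, $\rho$, the variances, the initial objective gap and the initial LL error. Thus $C_0=\cO(\kappa)$ and $C_1,C=\cO(\kappa^2)$.

\subsection{Analysis of One SGD Loop}
The next proposition measures SGD against a reference point $w$, which need not be the minimizer.

\begin{proposition}\label{pro:2}
Let $(\mathcal F_i)$ be a filtration. Let the vectors $u_0,w$ and the function $\varphi$ be $\mathcal F_0$-measurable, with $\mu I\preceq\nabla^2\varphi\preceq LI$. For $0<\gamma\le2/(L+\mu)$, consider
\[
u_{i+1}=u_i-\gamma\big(\nabla\varphi(u_i)+\omega_i\big),
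\]
where $\omega_i$ is $\mathcal F_{i+1}$-measurable, $\E[\omega_i\mid\mathcal F_i]=0$ and $|\omega_i|\le\sigma$. Define the noise floor $s=\sigma\sqrt{\gamma/\mu}$. If $a,b\ge0$ satisfy
\[
|u_0-w|\le s+a,\qquad|\nabla\varphi(w)|\le\mu b,
\]
then, with $\theta=(1-\gamma\mu)^n$,
\[
|u_n-w|\le s+\theta a+(1-\theta)b .
\]
\end{proposition}

The floor $s$ has coefficient one in both the hypothesis and the conclusion. The proposition can therefore be chained through any number of warm starts without accumulating noise.

\section{Algorithm}\label{sec:alg}
Algorithm~\ref{alg} is SSGD \cite[Algorithm~2]{HLS}. Each batch consists of fresh independent samples every time it is used. The batches $\mathcal S$, $\mathcal B$, $\mathcal D_F$ and $\mathcal D_G$ have sizes $S$, $D$, $D_f$ and $D_g$.

\begin{algorithm}[htb]
\caption{SSGD for Problem (\ref{eq:problem})}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $K,T,J\ge1$; stepsizes $\alpha,\beta,\eta$; $z^0=(x^0,y^0)$, $v^0$
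\FOR{$k=0,\dots,K-1$}
\STATE $h^k=\nabla_xF(z^k;\mathcal D_F)-\nabla_x\nabla_yG(z^k;\mathcal D_G)v^k$
\STATE $x^{k+1}=x^k-\alpha h^k$
\STATE Obtain $y^{k+1}$ from $y=y^k$ by $T$ steps of\\
\quad $y\leftarrow y-\beta\nabla_yG(x^{k+1},y;\mathcal S)$
\STATE $z^{k+1}=(x^{k+1},y^{k+1})$
\STATE Obtain $v^{k+1}$ from $v=v^k$ by $J$ steps of\\
\quad $v\leftarrow v-\eta\big(\nabla_y^2G(z^{k+1};\mathcal B)v-\nabla_yF(z^{k+1};\mathcal D_F)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Both inner loops have the form in Proposition~\ref{pro:2}. In line~4, $\varphi=g(x^{k+1},\cdot)$. In line~6, $\varphi$ is a quadratic with gradient $r(z^{k+1},\cdot)$. The noise levels for lines 4, 6 and 2 are the nonnegative numbers given by
\begin{gather*}
s_y^2=\frac\beta\mu\,\frac{\sigma_g^2}{S},\qquad
s_v^2=\frac\eta\mu\Big(\frac{\sigma_f^2}{D_f}+\frac{M^2\sigma_{g,2}^2}{\mu^2D}\Big),\\
s_h^2=\frac{\sigma_f^2}{D_f}+\frac{M^2\sigma_{g,1}^2}{\mu^2D_g}.
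\end{gather*}

\section{Theoretical Results}\label{sec:results}
Put $N=s_h+Cs_y+Ls_v$, $\Delta=\Phi(x^0)-\inf\Phi$, and
\[
R=\max\big\{\|y^0-y^*(x^0)\|,\ \|v^0-v^*(x^0)\|/C_1\big\}.
\]

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. Run Algorithm~\ref{alg} with $\|v^0\|\le M/\mu$, any $T,J\ge1$, stepsizes $0<\beta,\eta\le2/(L+\mu)$, and
\begin{equation}\label{eq:step}
0<\alpha\le\frac1{2\kappa\Lambda},\qquad
\Lambda:=\max\Big\{C,\ \frac{C}{\beta\mu T}+\frac{LC_1}{\eta\mu J}\Big\}.
\end{equation}
Then
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x^k)\|^2\le\frac{2\Delta+12MR}{\alpha K}+2N^2 .
\end{equation}
\end{theorem}

The second entry in $R$ is at most $2M/L$, and $\beta/\mu$ and $\eta/\mu$ are $\cO(\kappa)$. So the right side of (\ref{eq:main}) is
\begin{equation}\label{eq:order}
\cO\Big(\frac1{\alpha K}+\kappa\frac{\sigma_f^2}{D_f}+\kappa^2\frac{\sigma_{g,1}^2}{D_g}+\kappa^5\frac{\sigma_g^2}{S}+\kappa^3\frac{\sigma_{g,2}^2}{D}\Big).
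\end{equation}
Take $K$, $D_f$, $D_g$, $S$, $D$ of orders $1/(\alpha\epsilon)$, $\kappa/\epsilon$, $\kappa^2/\epsilon$, $\kappa^5/\epsilon$, $\kappa^3/\epsilon$, respectively. An iterate drawn uniformly from $x^0,\dots,x^{K-1}$ is then $\epsilon$-stationary, at the cost
\begin{equation}\label{eq:cost}
K\big(TS+JD+(J+1)D_f+D_g\big)=\cO\Big(\frac{\kappa^5\max\{T,J\}}{\alpha\epsilon^2}\Big).
\end{equation}
It remains to insert the parameters. We begin with those of \cite{HLS}, which are written out in Appendix~\ref{app:B}.

\begin{corollary}\label{cor:old}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and $\|v^0\|\le M/\mu$.
\begin{itemize}
\item[(a)] For the parameters of \cite[Theorem~1]{HLS} and any $T,J\ge1$, the bound (\ref{eq:order}) holds with $1/\alpha=\cO(\kappa^5)$. The complexity is $\cO(\kappa^{10}\epsilon^{-2}\max\{T,J\})$.
\item[(b)] For the parameters of \cite[Theorem~2]{HLS}, the bound (\ref{eq:order}) holds with $1/\alpha=\cO(\kappa^3)$. With the smallest admissible $T$ and $J$, the complexity is $\cO(\kappa^9\epsilon^{-2})$.
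\end{itemize}
\end{corollary}

Part (b) is the main theorem of \cite{HLS}, term by term. Part (a) implies their Theorem~1, where the four noise terms carry $\kappa^2,\kappa^2,\kappa^8,\kappa^4$ and the complexity carries $\kappa^{13}$. A simpler stepsize gives more.

\begin{corollary}\label{cor:new}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and $\|v^0\|\le M/\mu$. For an integer $1\le n\le4\kappa$, take $T=J=n$, $\beta=\eta=1/(2L)$ and $\alpha=n/(8\kappa^2C)$. Then (\ref{eq:order}) holds with $1/\alpha=\cO(\kappa^4/n)$, and the complexity is $\cO(\kappa^9\epsilon^{-2})$.
\end{corollary}

With exact derivatives $N=0$. The case $n=1$ then has the rate $\cO(\kappa^4/K)$, compared with $\cO(\kappa^5/K)$ in \cite{ZS}.

\begin{remark}
In \cite{HLS} the initial value of the Lyapunov function is treated as a constant, although it contains $\|y^0-y^*(x^0)\|^2$ with a weight that grows with $\kappa$. The numerator $2\Delta+12MR$ in (\ref{eq:main}) contains no such weight.
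\end{remark}

\section{Conclusion}\label{sec:conclusion}
Above their noise floors, the inner errors of SSGD satisfy the inequalities of the deterministic method. This reduces the convergence proof to a linear recursion and the descent inequality. The resulting bound contains both theorems of \cite{HLS}, and it gives single loop SSGD the same complexity guarantee as double loop SSGD.

\appendices
\section{Proof of Theorem~\ref{thm}}\label{app:A}

\subsection{Proof of Proposition~\ref{pro:1}}
Let $H=\nabla_y^2g$ and $B=\nabla_x\nabla_yg$, evaluated at $z^*(x)$. By the implicit function theorem for $\nabla_yg=0$, the map $y^*$ has Jacobian $W=-H^{-1}B^\top$. The chain rule gives $\nabla\Phi(x)=h(z^*(x),v^*(x))$. Since $[B^\top,H]$ is the Jacobian of the $L$-Lipschitz map $\nabla_yg$, the Jacobian of $z^*$ has norm
\[
\sqrt{1+\|W\|^2}=\big\|[-W,I]\big\|=\big\|H^{-1}[B^\top,H]\big\|\le\kappa .
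\]

Next, $\|v^*(x)\|\le M/\mu$, so $\|\nabla\Phi\|\le M+\kappa M\le2\kappa M$. By the same bound, $r(\cdot,v^*(x))$ is $\mu C_1$-Lipschitz and $h(\cdot,v^*(x))$ is $C_0$-Lipschitz. Also, $h(z,\cdot)$ is $L$-Lipschitz. This proves (\ref{eq:r}) and (\ref{eq:h}).

Finally, take $z=z^*(x')$ and $v=v^*(x')$. The left side of (\ref{eq:r}) is then at least $\mu\|v^*(x)-v^*(x')\|$, so $v^*$ is $\kappa C_1$-Lipschitz. By (\ref{eq:h}), $\nabla\Phi$ is $\kappa C$-Lipschitz. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pro:2}}
Put $\delta=\gamma\mu\in(0,1]$ and $a'=(1-\delta)a+\delta b$. By induction, it suffices to show that $|u_1-w|\le s+a'$. Since $\|I-\gamma\nabla^2\varphi\|\le1-\delta$,
\begin{align*}
|u_0-\gamma\nabla\varphi(u_0)-w|&\le(1-\delta)|u_0-w|+\gamma|\nabla\varphi(w)|\\
&\le(1-\delta)s+a'.
\end{align*}
The noise $\omega_0$ is orthogonal in mean square to the vector on the left, and $\gamma^2\sigma^2=\delta s^2$. Hence
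\[
|u_1-w|^2\le\big((1-\delta)s+a'\big)^2+\delta s^2\le(s+a')^2,
\]
because $(1-\delta)^2+\delta\le1$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm}}
A step of line~6 keeps $v$ in the ball $\|v\|\le M/\mu$, because $(1-\eta\mu)M/\mu+\eta M=M/\mu$. Hence $\|h^k\|\le2\kappa M$, and
\begin{equation}\label{eq:crude}
E_k:=|h^k-\nabla\Phi(x^k)|\le4\kappa M .
\end{equation}
Given the past, the sampling error in each of lines 2, 4 and 6 is a sum of independent centered vectors, whose variances add. By Assumption~\ref{as:3} and $\|v\|\le M/\mu$, we have $|h^k-h(z^k,v^k)|\le s_h$, and Proposition~\ref{pro:2} applies to lines 4 and 6 with floors $s_y$ and $s_v$.

\emph{Step 1: a recursion without noise.}
Put $d_k=\kappa\alpha|h^k|$, $\lambda=(1-\beta\mu)^T$ and $\nu=(1-\eta\mu)^J$. Define numbers $a_0=b_0=R$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
a_{k+1}&=\lambda(a_k+d_k),\\
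b_{k+1}&=\nu(b_k+d_k)+(1-\nu)a_{k+1}.
\end{aligned}
\end{equation}
We claim that
\begin{align}
|y^k-y^*(x^k)|&\le s_y+a_k,\label{eq:y}\\
|v^k-v^*(x^k)|&\le s_v+C_1(s_y+b_k).\label{eq:v}
\end{align}
Both hold for $k=0$. Suppose they hold for $k$. By Proposition~\ref{pro:1}, the step from $x^k$ to $x^{k+1}$ moves $y^*$ by at most $d_k$ and $v^*$ by at most $C_1d_k$, in the norm $|\cdot|$. Apply Proposition~\ref{pro:2} to line~4 with $w=y^*(x^{k+1})$, $a=a_k+d_k$ and $b=0$. This gives (\ref{eq:y}) for $k+1$. By that bound and (\ref{eq:r}), we may apply the proposition to line~6 with $w=v^*(x^{k+1})$ and
\[
a=C_1(s_y+b_k+d_k),\qquad b=C_1(s_y+a_{k+1}).
\]
This gives (\ref{eq:v}) for $k+1$ and proves the claim. Now (\ref{eq:h}) yields
\begin{equation}\label{eq:E}
E_k\le N+e_k,\qquad e_k:=C_0a_k+LC_1b_k .
\end{equation}

\emph{Step 2: norms over time.}
For $m\in\{1,2\}$, the triangle inequality applied to the sequences in (\ref{eq:rec}) gives
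\begin{align*}
\|a\|_m&\le R+\lambda(\|a\|_m+\|d\|_m),\\
\|b\|_m&\le R+\nu(\|b\|_m+\|d\|_m)+(1-\nu)\|a\|_m .
\end{align*}
Since $\lambda\le e^{-\beta\mu T}\le1/(1+\beta\mu T)$, we have $\lambda/(1-\lambda)\le1/(\beta\mu T)$, and likewise for $\nu$. Therefore
\begin{align*}
\|a\|_m&\le R+\frac{R+\|d\|_m}{\beta\mu T},\\
\|b\|_m&\le\|a\|_m+R+\frac{R+\|d\|_m}{\eta\mu J},
\end{align*}
and so $\|e\|_m\le\Lambda(3R+\|d\|_m)$.

The recursion (\ref{eq:rec}) is linear in $(R,d)$. Thus $e=e'+e''$, where the nonnegative sequences $e'$ and $e''$ are obtained by replacing $R$ and $d$, respectively, by zero. Apply the last bound to $e'$ with $m=2$ and to $e''$ with $m=1$. By (\ref{eq:step}),
\[
\|e'\|_2^2\le\frac14\sum_{k=0}^{K-1}|h^k|^2,\qquad
\|e''\|_1\le\frac{3R}{2\kappa\alpha}.
\]
From (\ref{eq:E}) and (\ref{eq:crude}),
\begin{align*}
E_k^2&\le E_k(N+e_k')+4\kappa Me_k''\\
&\le\tfrac12E_k^2+N^2+(e_k')^2+4\kappa Me_k''.
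\end{align*}
Summing over $k$ gives
\begin{equation}\label{eq:gain}
\sum_{k=0}^{K-1}\Big(E_k^2-\frac12|h^k|^2\Big)\le2KN^2+\frac{12MR}{\alpha}.
\end{equation}

\emph{Step 3: descent.}
The map $\nabla\Phi$ is $\kappa C$-Lipschitz and $\alpha\kappa C\le1/2$, so
\[
\Phi(x^{k+1})\le\Phi(x^k)-\alpha\langle\nabla\Phi(x^k),h^k\rangle+\frac\alpha4\|h^k\|^2 .
\]
Since $2\E\langle\nabla\Phi(x^k),h^k\rangle=|\nabla\Phi(x^k)|^2+|h^k|^2-E_k^2$, taking expectations gives
\[
|\nabla\Phi(x^k)|^2\le\frac2\alpha\E\big[\Phi(x^k)-\Phi(x^{k+1})\big]+E_k^2-\frac12|h^k|^2 .
\]
Sum over $k$, use (\ref{eq:gain}), and divide by $K$. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:old} and Corollary~\ref{cor:new}}\label{app:B}
In view of (\ref{eq:order}) and (\ref{eq:cost}), we only have to check that $\alpha\kappa\Lambda\le1/2$ and find the order of $1/\alpha$.

\subsection{Proof of Corollary~\ref{cor:old}}
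This arithmetic serves only to match the particular constants chosen in \cite{HLS}. The stepsizes there involve a positive constant $L_\Phi=\cO(\kappa^3)$ and a free weight $\rho_2>0$. We verify (\ref{eq:step}) for every $\rho_2$. The order prescribed for $\rho_2$ is read as an exact order, as the rates in \cite{HLS} require.

(a) Here $\eta=1/(2L)$, $\beta=3/(2(L+\mu))$ and $\rho_2=\Theta(\kappa^{-4})$. With the auxiliary constants substituted, the stepsize is
\[
\alpha=\min\Big\{\frac1{L_\Phi+\rho_2P},\ \frac{\rho_2}{8\kappa L^2},\ \frac{\rho_2Q}{C_0^2}\Big\},
\]
where $r_w=1/(28\kappa-7)$, $A=(28\kappa-6)C_1^2$, and
\begin{align*}
Q&=(23+22r_w+r_w^2)A,\\
P&=8(\kappa^2+1)^2Q+4\kappa(\kappa^2+1)(9+8r_w)A\\
&\quad+4(1+r_w)(2+8\kappa^2)A .
\end{align*}
We have $P=\cO(\kappa^9)$, and $C_0^2/Q=\cO(1)$ because $C_1\ge\kappa$. Hence $1/\alpha=\cO(\kappa^5)$.

Put $X=\alpha\kappa^2C_0$ and $Y=\alpha\kappa^2LC_1$. Since $A\ge22\kappa C_1^2$, we have $P\ge8\kappa^4Q+704\kappa^3C_1^2$. The three bounds on $\alpha$ then give
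\[
1\ge\alpha\rho_2P\ge8X^2+5632Y^2 .
\]
Also $1/(\beta\mu)\le4\kappa/3$ and $1/(\eta\mu)=2\kappa$. For all $T,J\ge1$, the Cauchy--Schwarz inequality now gives
\[
\alpha\kappa\Lambda\le\frac{4X+10Y}{3}\le\frac13\sqrt{\frac{16}{8}+\frac{100}{5632}}<\frac12 .
\]

(b) Here $\beta=\eta=1/(2L)$ and $\rho_2=\Theta(\kappa^{-3})$. With the auxiliary constants substituted, the other conditions are
\[
T\ge\frac{\log(41/3)}{\log(1+1/\kappa)},\qquad
J\ge\frac{\log16}{-\log(1-1/(2\kappa))},
\]
\[
\alpha=\min\Big\{\frac1{L_\Phi+(32+176\kappa^2)\rho_2C_1^2},\frac{\rho_2}{4L^2},\frac{12\rho_2C_1^2}{C_0^2}\Big\}.
\]
Thus $1/\alpha=\cO(\kappa^3)$. The thresholds for $T$ and $J$ are $\cO(\kappa)$. They exceed $2\kappa$, since both numerators exceed $2$ and both denominators are at most $1/\kappa$. Hence $\Lambda\le C_0+2LC_1$. Multiplying the first bound on $\alpha$ by each of the other two gives $(\alpha\kappa LC_1)^2\le1/704$ and $(\alpha\kappa C_0)^2\le12/176$. So $\alpha\kappa\Lambda\le0.27+0.08<1/2$. \hfill$\blacksquare$

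\subsection{Proof of Corollary~\ref{cor:new}}
We have $\beta\mu T=\eta\mu J=n/(2\kappa)$ and $n\le4\kappa$. So $\Lambda\le4\kappa C/n$ and $\alpha\kappa\Lambda\le1/2$. Finally, $1/\alpha=8\kappa^2C/n=\cO(\kappa^4/n)$. \hfill$\blacksquare$

\end{document}
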